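# The Exact Consistency Threshold of Myopic Ranking and Selection Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and selection (R&S) uses noisy samples to find the design with the largest mean. Three classical myopic procedures, APCS-B, AEOC-B and APCS-S, take $N_0$ initial samples of each design and then repeatedly sample the design for which $\tau$ more samples would most improve an approximate objective. Li, Gao and Shi studied their consistency for $\tau=1$. We determine exactly how far consistency extends. On every configuration of three or more normal designs, each procedure is consistent if and only if $\tau\le N_0$. Beyond this threshold the failure can be almost certain. Already at $\tau=N_0+1$, there are easy configurations on which APCS-B and APCS-S have an arbitrarily small probability of ever selecting the best design. With $M$ designs of common variance and bounded means, and batches growing faster than $\log\log M$, all three procedures return the initial sample leader at every budget with probability tending to one. The cause is the update of Welch's degrees of freedom, and omitting this update restores consistency.

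## 1 Introduction

Complex stochastic systems are usually compared by simulation, and each replication can be expensive. R&S asks how a limited number of replications should be divided among finitely many designs so that the best one is identified. The outcome is judged by the probability of correct selection (PCS) or the expected opportunity cost (EOC).

One family of methods derives a target allocation and tracks it [3, 7]. A second family, the myopic allocation procedures (MAPs), replaces PCS or EOC by a tractable approximation and samples wherever the predicted improvement is largest [1, 2, 4, 8, 9]. Its standard members are APCS-B and AEOC-B, which use the Bonferroni inequality, and APCS-S, which uses Slepian's inequality.

Li, Gao and Shi [10] analyzed these three procedures when one sample is evaluated and taken at a time. Their first theorem states that the procedures are consistent, and their second concerns the limiting allocation. In practice, samples are often taken in batches. The formulation in [1] evaluates and allocates $\tau$ samples at a time, and the experiments in [10] use increments of up to ten. Consistency seems unlikely to depend on such a parameter, because a neglected design should retain a positive value of sampling.

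We show that consistency does depend on it, and we locate the boundary exactly.

1. If $\tau\le N_0$, all three procedures are consistent (Theorem 3.1).
2. If $\tau>N_0$, all three are inconsistent on **every** configuration with at least three designs (Theorem 3.2).
3. For APCS-B and APCS-S, the worst-case limiting PCS drops from one to **zero** between $\tau=N_0$ and $\tau=N_0+1$ (Theorem 3.3).
4. With many designs and very slowly growing batches, all three fail with probability tending to one on ordinary configurations, including the slippage configuration with common variance (Theorem 3.4).

Two lines of earlier work are closest. The first proves consistency. Frazier and Powell [6] give a general sufficient condition for sequential Bayesian policies. As in [6, 10], our positive result compares designs sampled finitely often with designs sampled infinitely often. Its new ingredient is a sharp inequality for Welch's degrees of freedom [13].

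The second line establishes limits on performance. Wu and Zhou [14] show that the error probability of optimal computing budget allocation (OCBA) decays subexponentially when $N_0$ is fixed. For normal designs with unknown variances, Li and Wan [12] obtain a zero error exponent for every consistent procedure that tracks the rate-optimal allocation. Du, Ryzhov and Gao [5] show that unknown variances change the optimal allocation itself. These results concern the speed at which errors vanish, whereas in ours the error does not vanish. The rule that always samples the current leader is also inconsistent, but it keeps a nonzero PCS as the number of designs grows [11]. Theorem 3.4 shows that batched MAPs lose even this property.

Section 2 describes the procedures. Section 3 states the results, Section 4 works through numerical examples, and Section 5 concludes. Complete proofs are in the Appendix.

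## 2 Preliminaries

### 2.1 Problem Setting

A *configuration* consists of $M$ designs with means $\mu_i$, variances $\sigma_i^2>0$ and a unique best design $b=\arg\max_i\mu_i$. The samples $W_i^{(1)},W_i^{(2)},\dots$ of design $i$ are $\mathcal N(\mu_i,\sigma_i^2)$. All samples are independent, and we regard them as drawn in advance.

Let $\hat\mu_i(k)$ and $\hat\sigma_i^2(k)$ be the sample mean and unbiased sample variance of the first $k$ samples. After discarding a null set, these converge to $\mu_i$ and $\sigma_i^2$, all sample variances are positive, and no sample mean equals a true mean or a sample mean of another design.

Each design initially receives $N_0$ samples, and we put $f=N_0-1$. We assume $N_0\ge2$. For AEOC-B we assume $N_0\ge3$, since the $t$ distribution with one degree of freedom has no mean.

A *state* is a vector of counts $(N_1,\dots,N_M)$ with all $N_i\ge N_0$. In a given state we write
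$$\hat\mu_i=\hat\mu_i(N_i),\qquad a_i=\hat\sigma_i^2(N_i)/N_i,\qquad \hat b=\arg\max_i\hat\mu_i ,$$
and call $\hat b$ the *leader*. If $\hat b^{(n)}$ is the leader after $n\ge 0$ iterations, then
$$\mathrm{PCS}^{(n)}=\mathbb P(\hat b^{(n)}=b),\qquad \mathrm{EOC}^{(n)}=\mathbb E[\mu_b-\mu_{\hat b^{(n)}}].$$
A procedure is *consistent* on a configuration if $\hat b^{(n)}\to b$ almost surely.

### 2.2 Algorithm Description

Consider two designs with squared standard errors $a,a'$, counts $k,k'$, and sample means a distance $x$ apart. The MAPs approximate the posterior difference of their means by a $t$ distribution with squared scale $s=a+a'$ and Welch's degrees of freedom
$$\nu(a,k;a',k')=\frac{(a+a')^2}{a^2/(k-1)+a'^2/(k'-1)}.\tag{1}$$
Let $\Phi_\nu$ and $\phi_\nu$ be the $t$ distribution function and density. Define the *loss* of the comparison by
$$\ell(x,s,\nu)=\begin{cases}\Phi_\nu(-x/\sqrt s)&\text{for APCS-B},\\[2pt] -\log\Phi_\nu(x/\sqrt s)&\text{for APCS-S},\\[2pt] \int_x^\infty\Phi_\nu(-y/\sqrt s)\,dy&\text{for AEOC-B},\end{cases}$$
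and put $L(x;a,k;a',k')=\ell\big(x,a+a',\nu(a,k;a',k')\big)$. If $\mathcal L$ is the total loss of the $M-1$ comparisons with the leader, the three objectives in [10] are
$$\text{APCS-B}=1-\mathcal L,\qquad \text{APCS-S}=e^{-\mathcal L},\qquad \text{AEOC-B}=\mathcal L .$$

A *look-ahead* on a design increases its count by an integer $\tau\ge1$, keeping its sample mean and sample variance fixed. The resulting *gain* in one comparison is
$$g(x;a,k;a',k')=L(x;a,k;a',k')-L\Big(x;\frac{ak}{k+\tau},k+\tau;a',k'\Big).$$
Write $g_{ij}=g(|\hat\mu_i-\hat\mu_j|;a_i,N_i;a_j,N_j)$ for the gain in the comparison of $i$ and $j$ from a look-ahead on $i$. The *scores* of the designs are
$$V_i=g_{i\hat b}\quad(i\ne\hat b),\qquad V_{\hat b}=\sum_{i\ne\hat b}g_{\hat bi}.\tag{2}$$
For APCS-B and AEOC-B, $V_i$ is the predicted improvement of the objective. For APCS-S the predicted improvement is $e^{-\mathcal L}(e^{V_i}-1)$, which has the same maximizers.

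> **MAP with look-ahead $\tau$ and increment $\Delta$**
>
> 1. Take $N_0$ samples of every design.
> 2. Compute the leader and the scores (2).
> 3. Take $\Delta$ more samples of a design with the largest score, breaking ties by any fixed rule.
> 4. Return to step 2 if the budget allows another batch. Otherwise output the current leader.

The budget determines only when the procedure stops, so we study the infinite sequence of iterations.

**Remark 2.1.** The theorems of [10] concern $\tau=\Delta=1$, and the batched form in [1] has $\tau=\Delta$. The experiments in [10] vary $\Delta$ without specifying whether the look-ahead varies with it. We therefore keep the two parameters separate. Theorems 3.1–3.3 hold for every $\Delta\ge1$. $\square$

## 3 Analysis of the Myopic Allocation Procedures

We begin with two lemmas, proved in Appendices A.1 and A.2. The first collects standard properties of $t$ tails. Put $p=1$ for AEOC-B and $p=0$ otherwise.

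**Lemma 3.1.** *The following hold for $x\ge0$, $s>0$ and $\nu\ge f$.*

*(a) The loss is positive, continuous and decreasing in $x$. For $x>0$, it is strictly increasing in $s$ and nonincreasing in $\nu$.*

*(b) There is a continuous function $\kappa>0$ such that, uniformly for $(s,\nu)$ in compact sets,*
$$\ell(x,s,\nu)=(1+o(1))\,\kappa(\nu)\,s^{\nu/2}x^{p-\nu}\qquad(x\to\infty).$$

*(c) There is a constant $C$, depending only on $N_0$, such that $\ell(x,s,\nu)\le Cs^{p/2}$ and, for $x>0$, $\ell(x,s,\nu)\le Cs^{f/2}x^{p-f}$.*

A look-ahead always reduces $s$, so its gain is positive if it does not reduce $\nu$. If it does reduce $\nu$, part (b) makes the gain negative for large $x$. It is elementary that enlarging one sample can reduce (1). The second lemma determines when this can happen for both samples at once.

**Lemma 3.2.** *Let $a,a'>0$ and $k,k'\ge N_0$, and let $\nu$ be given by (1).*

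*(a) We have $\min(k,k')-1\le\nu\le(k-1)(1+a'/a)^2$. For fixed $k$, $\nu\to k-1$ as $a'/a\to0$, uniformly in $k'$.*

*(b) If $\tau\le\min(k,k')$, at least one of the two look-aheads strictly increases $\nu$.*

*(c) If $k=k'=N_0$, $a=a'$ and $\tau>N_0$, both look-aheads strictly decrease $\nu$.*

Parts (a) of the two lemmas describe a comparison with a design whose mean is almost known. Fix $x>0$, $a>0$ and $k$. As $x'\to x$ and $a'\to0$, uniformly in $k'$,
$$g(x';a',k';a,k)\to0,\qquad g(x';a,k;a',k')\to q(x;a,k),\tag{3}$$
where
$$q(x;a,k)=\ell(x,a,k-1)-\ell\Big(x,\frac{ak}{k+\tau},k+\tau-1\Big)>0 .$$

We first give the range in which consistency holds.

**Theorem 3.1.** *Suppose that $\tau\le N_0$ or $M=2$. On every configuration, each of the three MAPs almost surely samples every design infinitely often, and is therefore consistent.*

The proof is in Appendix A.3. Designs sampled infinitely often have scores tending to zero. If some designs were abandoned, Lemma 3.2(b) and (3) would give one of them a positive limiting score, and it would be sampled again.

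**Remark 3.1.** Lemma 3.2(b) also repairs a step in the case $\tau=1$. Stage 1(i) of the consistency proof in [10] asserts that $\nu$ increases with the smaller of the two counts. This can fail when the variances differ. With sample variances $1$ and $30$, changing the counts from $(2,3)$ to $(3,3)$ lowers $\nu$ from about $2.19$ to about $2.13$. The consistency statement of [10] is nevertheless correct, by Theorem 3.1. $\square$

The range in Theorem 3.1 cannot be enlarged, even on a single configuration.

**Theorem 3.2.** *Suppose that $\tau>N_0$ and $M\ge3$. Fix any configuration, any design $c\ne b$, and any of the three MAPs. With positive probability, neither $b$ nor $c$ is sampled after initialization, and $\hat b^{(n)}=c$ for all $n$. In particular,*
$$\sup_n\mathrm{PCS}^{(n)}<1,\qquad \inf_n\mathrm{EOC}^{(n)}>0 .$$

The proof is in Appendix A.4. If $c$ leads $b$ by a wide margin and their sample variances are similar, both have negative scores. A distant third design has a score near zero and absorbs the remaining budget.

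The probability in Theorem 3.2 may be very small. One might hope that the procedures remain nearly consistent just above the threshold. The next theorem rules this out for the two PCS procedures.

For $M=2J+1$ and $R>1$, let $\mathcal C(M,R)$ be the following configuration. Design $0$ is $\mathcal N(0,1)$ and is the best. For $j=1,\dots,J$, *pair $j$* consists of two designs with distributions
$$\mathcal N(-R^j,R^{2j})\quad\text{and}\quad\mathcal N(-2R^j,R^{2j}).$$
Every inferior design is at least one of its own standard deviations below the best. With $m$ samples per design, equal allocation therefore errs with probability at most $(M-1)e^{-m/4}$, whatever $R$ is.

**Theorem 3.3.** *Let $\tau>N_0$, and consider APCS-B or APCS-S. There is $\gamma=\gamma(N_0,\tau)>0$ such that, for every odd $M\ge3$ and all sufficiently large $R$, on $\mathcal C(M,R)$,*
$$\mathbb P\big(\hat b^{(n)}=b\ \text{for some }n\ge0\big)\le(2/M)^\gamma .$$
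*Together with Theorem 3.1, this gives, for these two procedures,*
$$\inf_{\text{configurations}}\ \liminf_{n\to\infty}\mathrm{PCS}^{(n)}=\begin{cases}1,&\tau\le N_0,\\0,&\tau>N_0.\end{cases}$$

The proof is in Appendix A.5. Each pair has an independent chance to lock the procedure as in Theorem 3.2. The obstacle is that the $2j-1$ designs of smaller scale all add positive gains to the score of a leader from pair $j$. These gains vanish linearly as the leader's standardized sample mean approaches zero. Pair $j$ therefore still locks with probability at least $\gamma/j$, and the harmonic series diverges. The proof also shows that later changes of leader cannot release every lock.

Theorem 3.3 uses very unequal variances. If the batches grow slowly with the number of designs, a common variance suffices, and AEOC-B fails as well.

**Theorem 3.4.** *Fix $N_0$ and $D>0$. For each $M$, take any configuration with a common variance $\sigma^2$ and with all means in an interval of length $D\sigma$. Let $\tau=\Delta=\tau_M$, where $\tau_M/\log\log M\to\infty$. For each of the three MAPs, as $M\to\infty$,*
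$$\mathbb P\big(\hat b^{(n)}=\hat b^{(0)}\ne b\ \text{for all }n\big)\to1 .$$
*In particular, $\sup_n\mathrm{PCS}^{(n)}\to0$.*

The proof is in Appendix A.6. The initial leader lies at a distance of order $\sqrt{\log M}$ from most designs. These designs have negative scores, and together they make the leader's score negative. Thus, with high probability, no amount of further sampling changes the selection.

**Remark 3.2.** Suppose that the look-ahead updates $s$ but keeps the current value of $\nu$. Every gain is then positive by Lemma 3.1(a), and (3) still holds with a positive limit $q$. The proof of Theorem 3.1 applies without Lemma 3.2(b). The modified procedures are therefore consistent for all $\tau$ and $\Delta$. $\square$

## 4 Numerical Examples

The numbers in this section come from closed-form expressions, without simulation.

### 4.1 Effect of the Look-Ahead

Two designs with ten samples each and equal sample variances have $\nu=18$. A look-ahead on either one gives the following values.

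| $\tau$ | 1 | 5 | 10 | 11 | 20 |
|---|---|---|---|---|---|
| $\nu$ after the look-ahead | 18.81 | 19.44 | 18.11 | 17.80 | 15.47 |

All parameter settings tested in [10] satisfy $\Delta\le N_0$, so Theorem 3.1 covers them under either reading in Remark 2.1. The largest one, $N_0=\Delta=10$, lies exactly on the boundary when $\tau=\Delta$.

### 4.2 Three Designs with Common Variance

Locking need not be rare even with three designs. Take unit variances, means $0,-x,-y$, and $N_0=10$, $\tau=\Delta=20$. Let $r=\hat\sigma_1^2(10)/\hat\sigma_2^2(10)$. By (1), a look-ahead on design 1 lowers the degrees of freedom of its comparison with design 2 exactly when
$$(1+r/3)^2(1+r^2)<(1+r)^2(1+r^2/29).$$
This simplifies to $5r^3+39r^2+5r<87$, which holds for $r\le1.32$. Both look-aheads therefore lower $\nu$ when $1/1.32\le r\le1.32$. Since $r$ has the $F_{9,9}$ distribution, the substitution $z=(r-1)/(r+1)$ shows that this event has probability
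$$\frac{128}{35\pi}\int_{-4/29}^{4/29}(1-z^2)^{7/2}\,dz>0.31 .$$

Fix a path of the centered samples in this event. By Lemma 3.1(b), $g_{12}$ and $g_{21}$ are negative at the initial counts when $x$ is large. As $y\to\infty$, Lemma 3.1(c) gives $g_{13},g_{31}\to0$, uniformly in $N_3$. Design 3 then always has the largest score.

Fatou's lemma, applied to $y$ and then to $x$, gives the following conclusion. For sufficiently large $x$, and $y$ sufficiently large depending on $x$, each MAP gives **every sample after initialization to the worst design with probability above 31%**. On these paths the selection is correct, but the allocation converges to $(0,0,1)$.

## 5 Conclusions and Discussion

With three or more designs, the consistency of APCS-B, AEOC-B and APCS-S extends from one-sample look-ahead to exactly the range $\tau\le N_0$. In that range, no look-ahead more than doubles a sample. Outside it, the Welch approximation can predict that sampling either of two competing designs would make their comparison less certain, and the procedure abandons both. Taking $\tau\le N_0$, or holding the degrees of freedom fixed during the look-ahead, prevents this.

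We have not determined whether the worst-case limiting PCS of AEOC-B is zero at each fixed $\tau>N_0$. Its gain $q$ does not vanish at $x=0$, so the proof of Theorem 3.3 does not apply to it. Our results neither use nor verify the allocation theorem of [10] for $\tau=1$.

## Appendix

### A.1 Proof of Lemma 3.1

(a) Only monotonicity in $\nu$ needs an argument. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $G_\nu\sim\chi^2_\nu$ and $Y_\nu=G_\nu/\nu$, so that $\Phi_\nu(-d)=\mathbb E\,\Phi(-d\sqrt{Y_\nu})$.

For $\nu'>\nu$, obtain $G_{\nu'}$ by adding an independent $\chi^2_{\nu'-\nu}$ variable to $G_\nu$. The ratio $G_\nu/G_{\nu'}$ has a beta distribution with mean $\nu/\nu'$ and is independent of $G_{\nu'}$. Hence $\mathbb E[Y_\nu\mid Y_{\nu'}]=Y_{\nu'}$. The map $y\mapsto\Phi(-d\sqrt y)$ is convex for $d\ge0$, so Jensen's inequality gives $\Phi_{\nu'}(-d)\le\Phi_\nu(-d)$. All three losses inherit this monotonicity.

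The same representation gives a bound used later:
$$\phi_\nu(t)\le\phi_\nu(0)=\phi(0)\,\mathbb E\sqrt{Y_\nu}<1/2.\tag{A.1}$$

(b), (c) For $t>0$,
$$\phi_\nu(t)=\phi_\nu(0)(1+t^2/\nu)^{-(\nu+1)/2}\le\phi_\nu(0)\,\nu^{(\nu+1)/2}\,t^{-\nu-1}.$$
The ratio of the two sides tends to one as $t\to\infty$, uniformly for $\nu$ in compact sets. Integrate once for APCS-B and twice for AEOC-B. For APCS-S, use $-\log(1-u)\sim u$ as $u\to0$, and $-\log(1-u)\le2u$ for $0\le u\le1/2$. This proves (b) and the second bound in (c) at $\nu=f$. Part (a) extends that bound to $\nu\ge f$. Finally, $\ell(x,s,\nu)\le\ell(0,s,f)=s^{p/2}\ell(0,1,f)$. $\square$

### A.2 Proof of Lemma 3.2

(a) The denominator of (1) is at most $(a+a')^2/(\min(k,k')-1)$. It also lies between $a^2/(k-1)$ and $a^2/(k-1)+a'^2$. All the claims follow.

(b) Put
$$w=\frac a{a+a'},\qquad y=\frac{a^2/(k-1)}{a^2/(k-1)+a'^2/(k'-1)},\qquad \theta=\frac k{k+\tau}\in[1/2,1).$$
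A look-ahead on the first design multiplies $a$ by $\theta$. It multiplies $a^2/(k-1)$ by $\theta^2(k-1)/(k+\tau-1)<\theta^3$. The new value $\tilde\nu$ therefore satisfies
$$\frac{\tilde\nu}{\nu}>\frac{(1-w(1-\theta))^2}{1-y(1-\theta^3)}.$$
If $\tilde\nu\le\nu$, rearranging gives
$$y<\frac{w(2-w+w\theta)}{1+\theta+\theta^2}.$$
The right side decreases in $\theta\in[1/2,1)$, because $w(1+\theta+\theta^2)<(2-w+w\theta)(1+2\theta)$. Its value at $\theta=1/2$ gives $y<\frac27w(4-w)$.

If the other look-ahead also fails to increase $\nu$, the same argument gives $1-y<\frac27(1-w)(4-(1-w))$. Adding the two inequalities yields
$$1<\tfrac27\big(4-w^2-(1-w)^2\big)\le\tfrac27\cdot\tfrac72=1,$$
a contradiction.

(c) Here $\nu=2f$. With $m=N_0+\tau$, either look-ahead gives
$$\tilde\nu=\frac{f\,(m+N_0)^2}{m^2+N_0^2\big(1-\tau/(m-1)\big)}.$$
Since $2m^2+2N_0^2-(m+N_0)^2=\tau^2$, we have $\tilde\nu<2f$ if and only if $\tau(N_0+\tau-1)>2N_0^2$. This holds for $\tau\ge N_0+1$. $\square$

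### A.3 Proof of Theorem 3.1

Fix a sample path. Let $A$ be the nonempty set of designs sampled infinitely often, and let $B$ be its complement. Suppose that $B\ne\emptyset$. Eventually the statistics of the designs in $B$ are constant, while $a_j\to0$ for $j\in A$.

**Stage 1: Limits of the gains.** There are three cases.

- Let $i\in B$ and $j\in A$. The distance between their sample means has a positive limit. By (3), $g_{ji}\to0$ and $g_{ij}$ has a positive limit.
- Let $i,j\in A$. Then $g_{ij}\to0$. For AEOC-B this follows from $\ell\le C\sqrt s$. For the other procedures, the degrees of freedom before and after the look-ahead tend to infinity, and the ratio of the two scales tends to one. The claim follows because $\Phi_\nu\to\Phi$ uniformly, $\sup_d|\Phi(td)-\Phi(d)|\to0$ as $t\to1$, and $\log$ is Lipschitz on $[1/2,1]$. This argument allows $\mu_i=\mu_j$.
- Let $i,j\in B$ be distinct. This cannot occur when $M=2$, so $\tau\le N_0$. Both gains are eventually constant, and $\max(g_{ij},g_{ji})>0$ by Lemmas 3.2(b) and 3.1(a).

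**Stage 2: An abandoned design has the largest score.** Pass to a subsequence of iterations with a fixed leader $c$. By Stage 1, $V_j\to0$ for every $j\in A$.

If $c\in A$, every design in $B$ has a positive limiting score. If $c\in B$ and $g_{ic}>0$ for some other $i\in B$, then $i$ has a positive limiting score. In the remaining case, $c\in B$ and $g_{ci}>0$ for every other $i\in B$. Every summand of $V_c$ then has a positive limit.

In each case, at arbitrarily late iterations some design in $B$ has a larger score than all designs in $A$. A design in $B$ is sampled at each such iteration, which is a contradiction. Hence $B=\emptyset$, and convergence of the sample means gives consistency. $\square$

### A.4 Proof of Theorem 3.2

By Lemmas 3.2(c) and 3.1(b), there is $x_0>2$ with $g(x_0;1/N_0,N_0;1/N_0,N_0)<0$. By continuity, there are $\eta>0$ and $\delta\in(0,1)$ such that
$$g\Big(x;\frac u{N_0},N_0;\frac{u'}{N_0},N_0\Big)<-2\eta\quad\text{whenever } |x-x_0|\le2\delta\ \text{ and }\ u,u'\in[1,1+\delta].\tag{A.2}$$

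Sample means and variances are almost surely bounded. We can therefore choose $K\ge2$ so that the event
$$E_1=\{\hat\mu_i(k)\le K\text{ and }\hat\sigma_i^2(k)\le K\ \text{ for all }k\ge N_0,\ i\notin\{b,c\}\}$$
has positive probability. Choose $H>K$ with $\ell(H-K,K,f)<\eta/M$. Let $E_2$ be the event that
$$\hat\mu_b(N_0)\in[H,H+\delta],\qquad \hat\mu_c(N_0)\in[H+x_0,H+x_0+\delta],$$
and that both initial sample variances lie in $[1,1+\delta]$. The four statistics involved are independent and have positive densities on these intervals. Since $E_2$ is independent of $E_1$, we have $\mathbb P(E_1\cap E_2)>0$.

On $E_1\cap E_2$, consider any state with $N_b=N_c=N_0$. Its leader is $c$. For $i\notin\{b,c\}$, the comparison with $c$ has $x\ge H-K$, $s\le K$ and $\nu\ge f$, both before and after either look-ahead. Thus $|g_{ic}|,|g_{ci}|<\eta/M$. By (A.2),
$$V_b<-2\eta,\qquad V_c<-\eta,\qquad V_i>-\eta/M\quad(i\notin\{b,c\}).$$
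Since $M\ge3$, neither $b$ nor $c$ is sampled. By induction, this remains true at every iteration. $\square$

### A.5 Proof of Theorem 3.3

Give design $0$ *level* $0$, and give the designs of pair $j$ level $j$. Generate the samples of a level-$j$ design by multiplying unit-variance samples by $R^j$, using the same unit-variance samples for every $R$. In any state,
$$\hat\mu_i=R^j\bar\mu_i,\qquad a_i=R^{2j}\bar a_i,$$
where $\bar\mu_i$ and $\bar a_i$ do not depend on $R$. The losses of APCS-B and APCS-S depend on $x$ and $s$ only through $x/\sqrt s$. Each comparison can therefore be evaluated in any convenient unit.

Call pair $j$ *active* in a state if the larger of its two sample means is positive. Let $c$ be the design with that mean, called the *head*, and let $c'$ be its partner. Define
$$X_j=g_{c'c},\qquad Y_j=g_{cc'}+(2j-1)\,q(\bar\mu_c;\bar a_c,N_c).$$
On a given sample path, these numbers depend only on the two counts of pair $j$, and not on $R$. Call an active pair *locked* if $\max(X_j,Y_j)<0$.

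**Stage 1: Almost surely, there is $\varepsilon>0$ such that $|\max(X_j,Y_j)|>3\varepsilon$ for every active pair in every state.**

Fix a pair, a choice of head and two counts, and condition on the two sample variances. The sample means remain independent nondegenerate normal variables. Both $X_j$ and $Y_j$ are real-analytic functions of these means on the connected open set $\{\bar\mu_c>\max(0,\bar\mu_{c'})\}$.

Neither function is identically zero. For $X_j$, let the distance between the means tend to infinity. By Lemma 3.1(b), the ratio of the losses before and after the look-ahead tends to $0$ or $\infty$ if their degrees of freedom differ, and to a number greater than one otherwise. For $Y_j$, translate both means upward by the same amount. This leaves $g_{cc'}$ unchanged, while the positive term $q$ tends to zero, so $Y_j$ is not constant.

The zero set of a nonzero real-analytic function has measure zero. A countable union over the counts shows that, almost surely, $X_j$ and $Y_j$ are never zero.

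The true means in each pair are negative, so a head can have only finitely many counts. For each of them, (3) shows that $Y_j$ has a positive limit as $N_{c'}\to\infty$. Thus $Y_j$ is bounded below by a positive number outside a finite set of count pairs. On that finite set, $\max(X_j,Y_j)\ne0$. This proves the claim.

**Stage 2: The scores for large $R$.** Fix a path satisfying Stage 1. We show that, for all sufficiently large $R$, the following holds in every state with an active pair. If $j$ is the highest active pair, its head $c$ is the leader, and
$$V_{c'}=X_j,\qquad |V_c-Y_j|<\varepsilon,\qquad |V_i|<\varepsilon\ \text{ for every design $i$ of level below }j.\tag{A.3}$$

There is a path-dependent $K$ such that $|\bar\mu_i|\le K$ and $\bar a_i\le K$ for all designs and counts. We may also require $|\bar\mu_i|\ge1/K$ for designs of positive level, because their sample means are nonzero and have nonzero limits.

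Designs above level $j$ have negative sample means. Designs below it have sample means at most $KR^{j-1}$, whereas $\hat\mu_c\ge R^j/K$. Thus $c$ is the leader when $R>K^2$, and $V_{c'}=X_j$.

Let $i$ be one of the $2j-1$ designs below level $j$. In units of $R^j$, its sample mean has absolute value at most $K/R$, and its squared standard error is at most $K/R^2$. By (3), as $R\to\infty$,
$$g_{ic}\to0,\qquad g_{ci}\to q(\bar\mu_c;\bar a_c,N_c).$$
The convergence is uniform in $N_i$ and in the finitely many possible head counts.

Now let $i$ have level $j'>j$, and use units of $R^{j'}$. The sample mean of $c$ lies in $(0,K/R]$, and its squared standard error is at most $K/R^2$. For each fixed $N_i$, (3) gives $g_{ci}\to0$. Moreover, the two sample means are at least $1/K$ apart, so Lemma 3.1(c) gives
$$|g_{ci}|\le CK^f(\bar a_i+K/R^2)^{f/2}.$$
Since $\bar a_i\to0$ as $N_i\to\infty$, these two facts imply that $g_{ci}\to0$ uniformly in $N_i$. Summing over the finitely many designs proves (A.3).

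**Stage 3: A locked pair always remains.** Take $R$ as in Stage 2. Suppose that the current state has a locked pair. Let $j_0$ be the highest locked pair, and let $j\ge j_0$ be the highest active pair.

If $j>j_0$, pair $j$ is not locked. By Stage 1 and (A.3), one of its designs has a score above $2\varepsilon$. Both designs of pair $j_0$ have scores below $\varepsilon$.

If $j=j_0$, both designs of pair $j_0$ have scores below $-2\varepsilon$. Design $0$ has a score above $-\varepsilon$.

In either case pair $j_0$ is not sampled, so it is still locked in the next state. By induction, if the initial state has a locked pair, so does every later state. By Stage 2, design $0$ is then never the leader.

**Stage 4: The probability of an initial lock.** The value $\ell(0,s,\nu)$ equals $1/2$ for APCS-B and $\log2$ for APCS-S, whatever $s$ and $\nu$ are. By (A.1), $|\partial_x\ell|\le1/\sqrt s$ for both. Hence, for $u\ge1$,
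$$q(x;u/N_0,N_0)\le\ell\Big(0,\frac u{N_0+\tau},f+\tau\Big)-\ell\Big(x,\frac u{N_0+\tau},f+\tau\Big)\le x\sqrt{N_0+\tau}.$$

Take $x_0,\delta,\eta$ from (A.2), and put $\delta'=\min(\delta,\eta/\sqrt{N_0+\tau})$. Let $F_j$ be the event that the initial statistics of pair $j$, in units of $R^j$, satisfy these conditions:

- the first sample mean lies in $(0,\delta'/j]$;
- the second sample mean lies in $[-x_0-\delta,-x_0]$;
- both sample variances lie in $[1,1+\delta]$.

On $F_j$ we have $X_j<-2\eta$ and $Y_j<-2\eta+(2j-1)\eta/j<0$, so pair $j$ is locked initially. The density of the first sample mean is bounded below on $[0,1]$. Therefore $\mathbb P(F_j)\ge\gamma/j$ for some $\gamma=\gamma(N_0,\tau)>0$.

The events $F_j$ are independent and do not depend on $R$. On almost every path in their union, Stage 3 shows that design $0$ is never the leader once $R$ is large. Dominated convergence gives
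$$\limsup_{R\to\infty}\mathbb P\big(\hat b^{(n)}=0\text{ for some }n\big)\le\prod_{j=1}^J\Big(1-\frac\gamma j\Big)\le(J+1)^{-\gamma}<(2/M)^\gamma .$$
This proves the bound. Letting $M\to\infty$ gives the infimum zero. $\square$

### A.6 Proof of Theorem 3.4

A common change of location and scale does not affect the procedures. We may therefore take $\sigma=1$ and $\mu_i\in[-D,0]$. Put
$$h=\sqrt{2\log M/N_0},\qquad \rho=\min(\tau,\log M),\qquad \lambda=\kappa(f)N_0^{-f/2}h^{p-f}.$$
By assumption, $\rho\to\infty$ and $(\log h)/\rho\to0$. Let $c=\hat b^{(0)}$ and $u_i=\hat\sigma_i^2(N_0)$. Since $\Delta=\tau$, every count that can occur is either $N_0$ or at least $N_0+\tau$. We consider only such counts, and only states with $N_c=N_0$.

We will use the following estimate. Suppose that the distance in a comparison is $(1+o(1))h$. Suppose also that one design has count $N_0$ and sample variance $u$ in a fixed compact subset of $(0,\infty)$, and that the other has squared standard error $O(1/\rho)$. Lemma 3.2(a) gives $f\le\nu\le f+O(1/\rho)$, so $h^{f-\nu}\to1$. Lemma 3.1(b) then gives, uniformly,
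$$L=(u^{f/2}+o(1))\lambda.\tag{A.4}$$

Fix $\zeta>0$. We show that $c$ remains the leader forever with probability at least $1-2\zeta-o(1)$.

**Stage 1: The initial leader.** The maximum of $M$ independent $\mathcal N(0,1/N_0)$ variables, divided by $h$, tends to one in probability. Hence there is a deterministic sequence $\xi_M\to0$ such that $|\hat\mu_c(N_0)/h-1|\le\xi_M$ with probability tending to one. Since $\hat\mu_b(N_0)$ is bounded in probability, $\mathbb P(c=b)\to0$.

The initial sample variances are independent of the initial sample means, so $u_c\sim\chi_f^2/f$. Choose $K\ge1$ with $\mathbb P(u_c\notin[1/K,K])<\zeta$.

The Gaussian tail bound gives
$$\mathbb P\big(\hat\mu_i(k)>2h/3\big)\le M^{-4k/(9N_0)}.\tag{A.5}$$
For large $M$ we have $N_0+\tau\ge4N_0$. The sum of (A.5) over all $i$ and all $k\ge4N_0$ is $O(M^{-7/9})$. Thus, with probability tending to one, every sample mean at a count of at least $N_0+\tau$ is at most $2h/3$.

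We work on the intersection of these events. On it, $c$ is the leader as long as it is not sampled.

**Stage 2: Most designs have negative gains.** Let $Q\ge D+2$ be a constant, to be chosen in Stage 3. Call design $i$ *regular* if $|\hat\mu_i(N_0)|\le Q$ and $u_i\in[1/Q,Q]$. For large $M$, design $c$ is not regular.

Consider a regular design $i$ with count $N_0$. Its comparison with $c$ has distance $(1+o(1))h$ and
$$\nu=f\,\frac{(u_i+u_c)^2}{u_i^2+u_c^2}.$$
This value is at most $2f$ and exceeds $f$ by at least a positive constant depending on $K$ and $Q$. By Lemma 3.1(b), the current loss is $o(\lambda)$. After either look-ahead, (A.4) applies. Therefore, uniformly over regular designs,
$$g_{ic}=-(u_c^{f/2}+o(1))\lambda,\qquad g_{ci}=-(u_i^{f/2}+o(1))\lambda.\tag{A.6}$$

By the law of large numbers, there is $\beta=\beta(N_0)>0$ such that, with probability tending to one, at least $\beta M$ designs satisfy $u_i\in[1,2]$ and $|\hat\mu_i(N_0)-\mu_i|\le1$. These designs are regular. For large $M$, as long as all regular designs have count $N_0$, we obtain
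$$\sum_{i\text{ regular}}g_{ci}\le-\tfrac34\beta M\lambda.\tag{A.7}$$

**Stage 3: The other designs cannot compensate.** Let $U_i=\sup_{k\ge N_0}\hat\sigma_i^2(k)$ and $G_i=(K+U_i)^{f/2}$. For $t>1$, the chi-square tail bound gives $\mathbb P(\hat\sigma_i^2(k)>t)\le(te^{1-t})^{(k-1)/2}$. Summing over $k$ shows that $U_i$ has moments of all orders. The law of $G_i$ does not depend on $i$ or $M$.

At any count, $g_{ci}$ is at most the current loss, and $s\le K+U_i$. If $\hat\mu_i(N_0)\le2h/3$, Stage 1 shows that the distance from $c$ is always at least $h/4$. Lemma 3.1(c) then gives $g_{ci}\le C'\lambda G_i$, with $C'$ depending only on $N_0$. For any other design it gives $g_{ci}\le CG_i$. Hence, simultaneously in all states under consideration,
$$\sum_{\substack{i\ne c\\ i\text{ irregular}}}g_{ci}\le S:=C'\lambda\sum_iG_i\mathbf 1\{i\text{ irregular}\}+C\sum_iG_i\mathbf 1\{\hat\mu_i(N_0)>2h/3\}.$$

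Let $\pi_Q$ be the supremum, over means in $[-D,0]$, of the probability of being irregular. Then $\pi_Q\to0$ as $Q\to\infty$. The Cauchy–Schwarz inequality and (A.5) give
$$\mathbb ES\le M\,(\mathbb EG_1^2)^{1/2}\big(C'\lambda\sqrt{\pi_Q}+CM^{-2/9}\big).$$
Since $M^{-2/9}=o(\lambda)$, Markov's inequality allows us to fix $Q$ so that $\mathbb P(S>\beta M\lambda/2)<\zeta$ for all large $M$. Outside this event, (A.7) gives
$$V_c\le-\tfrac14\beta M\lambda\tag{A.8}$$
whenever $c$ and all regular designs have count $N_0$.

**Stage 4: One design always has a score near zero.** Choose $C_0\ge1$ so that independent standard normal variables $Z_1,Z_2,\dots$ satisfy $\sum_{m\le k}Z_m^2\le C_0k$ for all $k$ with probability at least $1/2$.

For each design $i$, consider the event that its first $N_0$ samples lie in $[\mu_i,\mu_i+\rho^{-1/2}]$ and its later centered samples satisfy the preceding bound. These events are independent across designs. Each has probability at least a positive constant times $(\log M)^{-N_0/2}$. With probability tending to one, the event therefore occurs for some design $z$.

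The sample means of $z$ are all within $\sqrt{C_0}$ of $\mu_z$, so $z\ne c$ for large $M$. Its initial sample variance is at most $1/\rho$, and its later sample variances are at most $2C_0$. At every count that can occur, it follows that $a_z\le2C_0/\rho$. Thus (A.4) applies with $u=u_c$ both before and after a look-ahead on $z$. Uniformly in its count,
$$V_z=o(\lambda).\tag{A.9}$$

**Stage 5: Induction.** The events of Stages 1–4 hold together with probability at least $1-2\zeta-o(1)$. On their intersection, take $M$ large and consider any state in which $c$ and all regular designs have count $N_0$. Its leader is $c$. By (A.6), (A.8) and (A.9), design $z$ has a strictly larger score than $c$ and every regular design. None of those designs is sampled, so the next state has the same property.

The initial state has this property, so $\hat b^{(n)}=c$ for all $n$. Since $\zeta$ was arbitrary and $\mathbb P(c=b)\to0$, the theorem follows. $\square$
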